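# Rank collapse in penalized orthogonal nonnegative matrix factorization and its effect on coordinate projected gradient descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal nonnegative matrix factorization $X\approx WV$, with $V$ of size $r\times n$, is often relaxed through the penalty $\lambda\|I-VV^T\|_F^2$. Although this penalty asks for rows of unit norm, a row of $V$ may tend to zero along a minimizing sequence while the matching column of $W$ diverges. We determine how many rows survive when the data have a planted random factorization. An explicit Gaussian formula gives this number for all $r\to\infty$ with $r=o(n)$, over a range of $\lambda$ of optimal order. For $r\gg\sqrt n$ only about $\kappa\sqrt{n\log(r^2/n)}$ rows survive, where $\kappa$ depends on four moments of the entries. For a smaller range of $\lambda$, solvability of the problem has a sharp threshold at $n=2\kappa^{-2}r^2\log r$, with a Poisson law in the critical window. The same collapse occurs along coordinate projected gradient descent started in explicit sublevel sets.

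## I. INTRODUCTION

This paper concerns the penalized orthogonal nonnegative matrix factorization problem
$$F^*=\inf_{W\in\mathbb R^{m\times r}_+,\ V\in\mathbb R^{r\times n}_+}F(W,V):=\frac12\|X-WV\|_F^2+\frac\lambda2\|I-VV^T\|_F^2. \tag{1}$$
Chorobura, Lupu and Necoara [1] solve (1) by a coordinate projected gradient descent method (CPGD). They use the columns of $W$ as features, for $n=204$ and ranks up to $r=80$. The function $F$ is not coercive, since a row of $V$ can shrink while a column of $W$ grows. We ask how many of the $r$ rows of $V$ the penalty actually keeps away from zero.

*Previous work.* Problem (1) is also treated by Bregman block methods in [2], [3]. The analyses in [1], [2] assume that a minimizer exists, and the convergence theorems for the iterates in [1]–[3] assume that the iterates are bounded. A homogeneous regularizer on a single factor is known to make a factorization problem ill-posed, because shrinking that factor always helps [4]. This argument does not apply to (1), whose penalty has a local maximum at $V=0$. Conditions excluding spurious minima at infinity in other models are given in [5].

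Optimizing (1) over the row norms of $V$ gives a quadratic program, which is the cone distance of frame theory [6]. Our analysis reduces it to a matrix of the form identity plus rank one, for which a threshold formula is known in portfolio theory [7]. The closest probabilistic results concern random Lotka–Volterra systems: positivity of the equilibrium [8] and the proportion of surviving species [9]. There the random matrix is given in advance. In (1) it depends on the unknown factor $V$, which must be controlled over a nonconvex feasible set. To our knowledge, the number of surviving rows in (1) has not been determined for any random data model.

*Contributions.* For data with a planted random factorization we prove the following.

(i) We give an asymptotic formula for the number of surviving rows (Theorem 1). The surviving fraction tends to one for $r\ll\sqrt n$, to an explicit constant for $r$ proportional to $\sqrt n$, and to zero for $r\gg\sqrt n$.

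(ii) We find the limiting probability that (1) has a solution, and a Poisson law for the number of lost rows at the threshold (Theorem 2).

(iii) We show that the collapse is not confined to global minimization (Theorems 3 and 4). For $r\gg\sqrt n$, along every CPGD run started in an explicit sublevel set, all but $o(r)$ of the ordered column norms of $W$ tend to infinity.

*Content.* Section II introduces the model and a normalized form of (1). Section III counts the surviving rows, and Section IV treats CPGD. The lemmas are proved in the appendix.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\circ$ for the entrywise product. The columns of $W,Y$ are $w_j,y_j$, and the rows of $V,U$, regarded as column vectors, are $v_j,u_j$. We put $\mathbf e=\mathbf 1/\sqrt n\in\mathbb R^n$.

Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. Except in Lemma 5, the constants $c,C>0$ depend only on the law of the variable $\xi$ below. The symbols $o_P,O_P$ denote bounds in probability. They are always uniform over the matrices under consideration.

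**Assumption 1.** The quantities $m,r,\lambda,\sigma$ may depend on $n$, and the following hold.

A.1: $r\to\infty$ and $r=o(n)$. The entries of $V^\natural\in\mathbb R^{r\times n}$ are independent copies of a fixed bounded variable $\xi\ge0$ with $\mathbb E\xi^2=1$ and $\mathbb P(\xi=0)>0$. The matrix $U^\natural$ is $V^\natural$ with its rows normalized, a zero row being replaced by $\mathbf e$.

A.2: $X=W^\natural U^\natural+\Xi$, with $W^\natural\ge0$ and $\|\Xi\|\le\sigma/n$. For each $j$, the rows of $W^\natural$ supported on $\{j\}$ have total squared norm at least $\sigma^2>0$.

A.3: $0<\lambda=o(\sigma^2)$.

Condition A.2 is the pure sample assumption, with $\sigma^2$ a lower bound on the energy of the pure samples of each component. The other rows of $W^\natural$ are arbitrary. Define
$$\mu=(\mathbb E\xi)^2,\qquad \theta=1-\mu^2,\qquad \varsigma^2=\operatorname{Var}(2\sqrt\mu\,\xi-\mu\xi^2),\qquad \kappa=\frac{\theta}{\mu\varsigma}.$$
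Here $0<\mu<1$. Also $\varsigma>0$, because $2\sqrt\mu\,\xi-\mu\xi^2$ has mean $\mu$ and vanishes with positive probability. If $\xi$ is a multiple of a fair bit, then $\kappa=3$.

Let $\Phi$ be the standard normal distribution function and $\Psi(x)=\int_{-\infty}^x\Phi$. Define $\tau$ and $M$ by
$$r\,\Psi(\tau)=\kappa\sqrt n,\qquad M=r\,\Phi(\tau). \tag{2}$$

**Definition 1.** A matrix $V$ is *balanced* if $g_j(V):=\|Vv_j\|^2-\|v_j\|^2=0$ for all $j$. For $\Delta\ge0$, let $\mathcal V(\Delta)$ be the set of balanced matrices $V=\lim_kV_k$, where $(W_k,V_k)$ is feasible and $\limsup_kF(W_k,V_k)\le F^*+\Delta$. The number of nonzero rows of $V$ is denoted by $N(V)$.

We now separate directions from scales. A *triple* $(Y,U,s)$ consists of $Y\in\mathbb R_+^{m\times r}$, a matrix $U\in\mathbb R_+^{r\times n}$ with unit rows, and $s\in\mathbb R^r_+$. Put
$$K(U)=(UU^T)\circ(UU^T),\qquad q_U(s)=s^TK(U)s-2\,\mathbf 1^Ts,$$
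$$G(Y,U,s)=\tfrac12\|X-YU\|^2+\tfrac\lambda2\big(r+q_U(s)\big).$$
A feasible pair $(W,V)$ gives a triple with $G=F$, through $y_j=\|v_j\|w_j$, $s_j=\|v_j\|^2$ and $u_j=v_j/\|v_j\|$ (or $u_j=\mathbf e$ if $v_j=0$). Every triple with $s>0$ arises in this way.

Nonnegativity gives $\|y_j\|\le\|YU\|$ and $q_U(s)\ge\|s\|^2-2\,\mathbf 1^Ts$. Hence $G$ has compact sublevel sets and $\min G=F^*$. Consequently each $V\in\mathcal V(\Delta)$ equals $\operatorname{diag}(\sqrt s)\,U$ for a triple with
$$G(Y,U,s)\le F^*+\Delta,\qquad s_j\big((K(U)s)_j-1\big)=0\quad\text{for all }j. \tag{3}$$
The second condition says that $V$ is balanced. It holds at every minimizer of $G$. Thus $\mathcal V(0)$ is exactly the set of limit points of $V_k$ along minimizing sequences of (1), and it is nonempty.

Finally, let $s(U)$ be a minimizer of $q_U$ on $\mathbb R^r_+$. Its optimality conditions give
$$T(U):=-q_U(s(U))=\mathbf 1^Ts(U)=s(U)^TK(U)s(U). \tag{4}$$

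## III. The number of surviving rows

Assumption 1 is in force throughout this section. For $U$ with unit rows, put
$$a_j=\langle u_j,\mathbf e\rangle^2,\qquad \Gamma=U(I-\mathbf e\mathbf e^T)U^T.$$
The superscript $\natural$ marks the same quantities for $U^\natural$. The fate of row $i$ will be governed by its score
$$z_i=\sqrt n\,(a_i^\natural-\mu)/\varsigma .$$
The scores are independent and identically distributed. Let $J_i=\{l:U^\natural_{il}=0\}$.

**Lemma 1.** (a) Whp $\|\Gamma^\natural-(1-\mu)I\|_2\le C\sqrt{r/n}$. In particular, $\max_i|a_i^\natural-\mu|\le C\sqrt{r/n}$ and $U^\natural U^{\natural T}\succeq cI$.

(b) Whp every $y$ in the row space of $U^\natural$ satisfies $\|y\|_1\ge c\sqrt n\|y\|$. Moreover, for every $i$, every $y$ in the span of $\{u^\natural_j:j\ne i\}$ satisfies $\sum_{l\in J_i}|y_l|\ge c\sqrt n\|y\|$.

(c) For each fixed $L$, both $\mathbb P(z_1>x)$ and $\mathbb P(z_1<-x)$ equal $(1+o(1))\Phi(-x)$, uniformly in $x\le L\sqrt{\log n}$. Also $\mathbb Ez_1=O(n^{-0.3})$ and $\mathbb Ez_1^2=O(1)$.

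The next lemma is global in its first part. It shows that a large reduction of the penalty costs a proportional error in the fit. This is what allows the full range A.3.

**Lemma 2.** Whp the following hold for all triples, with $\nu=\|YU-W^\natural U^\natural\|^2/\sigma^2$.

(a) $T(U)\le C(1+\nu)$.

(b) If $\nu\le c$, then $Y$ and $U$ have rank $r$, and $\|U-U^\natural\|^2\le C\nu$ after a permutation of the components.

We compare $K(U)$ with $K^0=a^\natural a^{\natural T}+\theta I$. Let $s^0$ minimize $s^TK^0s-2\,\mathbf 1^Ts$ on $\mathbb R^r_+$. Then
$$\theta s_i^0=(f_i)_+,\qquad f_i:=1-t^0a_i^\natural=\frac{t^0\varsigma}{\sqrt n}(\hat\tau-z_i), \tag{5}$$
where $t^0=a^{\natural T}s^0>0$ and $\hat\tau$ is defined by $1/t^0=\mu+\varsigma\hat\tau/\sqrt n$. Substituting (5) into the definition of $t^0$ gives
$$\sum_ia_i^\natural(\hat\tau-z_i)_+=\mu\kappa\sqrt n. \tag{6}$$

**Lemma 3.** We have $M\ge c\min\{r,\sqrt n\}$ and
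$$\hat\tau=\tau+o_P(\sqrt n/M),\qquad t^0=1/\mu+o_P(1),\qquad \|s^0\|^2=O_P(1/M).$$
For each $\zeta>0$ there is $\zeta'>0$ such that whp
$$(1-\zeta)M\le\#\{i:f_i>\zeta'/M\}\le\#\{i:f_i>-\zeta'/M\}\le(1+\zeta)M. \tag{7}$$

**Lemma 4.** Let $\Delta=o(\sigma^2)$, and define $E$ by $K(U)=aa^T+\theta I+E$. Whp, for every triple with $G\le F^*+\Delta$, the matrices $Y,U$ have rank $r$ and, after a permutation,
$$\delta:=\|U-U^\natural\|\le C\Big(\frac1n+\frac{\sqrt\Delta}{\sigma}+\frac{\lambda}{\sigma^2}\|s^0\|\Big), \tag{8}$$
$$\|a-a^\natural\|\le2\delta,\qquad\|E-E^\natural\|_2\le C\delta,\qquad\|E^\natural\|_2\le C\sqrt{r/n}, \tag{9}$$
$$\|s-s^0\|\le C\Big(\sqrt{r/n}\,\|s^0\|+\delta+\sqrt{\Delta/\lambda}\Big). \tag{10}$$

In particular, whp $N(V)=\operatorname{rank}V$ for all $V\in\mathcal V(\Delta)$.

We record a consequence for triples satisfying (3). Put $S=\{i:s_i>0\}$ and $t=a^Ts$. Since $\theta I+E\succeq0$, we have
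$$t^2\le s^TK(U)s=\mathbf 1^Ts\le t/\min_ia_i .$$
Therefore $t\le C$ and $\|s\|\le\mathbf 1^Ts\le C$. With $h=Es+t(a-a^\natural)$, conditions (3) and (9) give
$$\theta s_i=1-ta_i^\natural-h_i=f_i-(t-t^0)a_i^\natural-h_i\qquad(i\in S), \tag{11}$$
$$\|h\|\le C\big(\sqrt{r/n}\,\|s\|+\delta\big). \tag{12}$$

**Theorem 1.** Let $\Delta=o(\lambda/M)$; for example, $\Delta=0$. Then
$$\max_{V\in\mathcal V(\Delta)}\Big|\frac{N(V)}{M}-1\Big|\to0\quad\text{in probability.}$$
In particular, in probability:

(i) If $r=o(\sqrt n)$, then $N(V)/r\to1$.

(ii) If $r/\sqrt n\to\rho\in(0,\infty)$, then $N(V)/r\to\Phi\big(\Psi^{-1}(\kappa/\rho)\big)\in(0,1)$.

(iii) If $r/\sqrt n\to\infty$, then $N(V)\big/\sqrt{n\log(r^2/n)}\to\kappa$.

*Proof.* Take a triple satisfying (3). By Lemmas 3 and 4 and by (12), each of $\delta$, $\|s-s^0\|$ and $\|h\|$ is $o_P(M^{-1/2})$. Fix $\zeta\in(0,1/2)$ and take $\zeta'$ from Lemma 3. Call an index $i$ *regular* if
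$$|h_i|+\theta|s_i-s_i^0|\le\zeta'/(4M).$$
All but $o_P(M)$ indices are regular.

A regular index with $f_i>\zeta'/M$ has $\theta s_i^0=f_i$, so it belongs to $S$. By (7), $|S|\ge(1-\zeta-o_P(1))M$.

For one such index, (11) gives $|t-t^0|a_i^\natural\le\zeta'/(4M)$. By Lemma 1(a), $|t-t^0|a_j^\natural\le\zeta'/(2M)$ for every $j$. Then (11) shows that every regular $j\in S$ has $f_j>-\zeta'/M$. Hence $|S|\le(1+\zeta+o_P(1))M$, which proves the main statement.

Cases (i) and (ii) follow directly from (2). In case (iii), $\tau\to-\infty$, so $\Psi(\tau)\sim\Phi(\tau)/|\tau|$ and $\tau^2\sim\log(r^2/n)$. Thus $M\sim\kappa\sqrt n\,|\tau|$. ∎

The order of $\lambda$ in A.3 cannot be improved. Take $W^\natural=\sigma I$ and $\Xi=0$. Then $F^*\le F(0,[I\ 0])=r\sigma^2/2$, while each zero row costs at least $\lambda/2$. For $\lambda\ge2\sigma^2$ at least $r/2$ rows survive, so (iii) fails.

The next theorem locates the loss of the first row.

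**Theorem 2.** Suppose that $\lambda\le\sigma^2n^{-1/3}$ and
$$r\,\Phi(-\kappa\sqrt n/r)\to\Lambda\in[0,\infty].$$
Then the probability that (1) has a solution tends to $\exp(-\Lambda)$. If $\Lambda<\infty$, then whp $r-N(V)$ is the same for all $V\in\mathcal V(0)$, and it converges in distribution to a Poisson variable of mean $\Lambda$.

In particular, whp (1) has a solution if $\liminf n/(r^2\log r)>2/\kappa^2$, and whp it has none if $\limsup n/(r^2\log r)<2/\kappa^2$.

*Proof.* A minimizer of $G$ with $s>0$ gives a solution of (1). Conversely, a solution with a zero row would give a minimizer of $G$ with a zero column in $Y$, which Lemma 4 excludes. So it suffices to study the zeros of $s$ at minimizers of $G$.

Put $x=\kappa\sqrt n/r$. By passing to subsequences, we may treat the following cases separately. If $x$ is bounded, then $\Lambda=\infty$, and Theorem 1 gives zero rows whp. Assume from now on that $x\to\infty$. Then $M\sim r$ and $\hat\tau=(1+o_P(1))x$. Lemma 4 gives
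$$\delta=O_P(n^{-1/3}r^{-1/2}),\qquad\|s-s^0\|=O_P(n^{-1/2}+n^{-1/3}r^{-1/2})=o_P(1/r).$$
Also $\max_i|z_i|\le2\sqrt{\log n}$ whp. If $x>4\sqrt{\log n}$, then $\Lambda=0$ and (5) gives $\min_is_i^0\ge c/r$. Hence $s>0$ whp.

It remains to treat $x\to\infty$ with $x\le4\sqrt{\log n}$. Here $r=n^{1/2+o(1)}$ and
$$\delta=O_P(n^{-0.58}),\qquad\|s-s^0\|=O_P(n^{-1/2}),\qquad\|s^0\|_\infty=O_P\big(\sqrt{\log n/n}\big).$$
We first bound $h$ entrywise. We have
$$(E^\natural s^0)_i=\big(\mu^2-(a^\natural_i)^2\big)s_i^0+\sum_{j\ne i}(\Gamma^\natural_{ij})^2s_j^0+2\sum_{j\ne i}\sqrt{a^\natural_ia^\natural_j}\,\Gamma^\natural_{ij}s_j^0 .$$
By Lemma 1(a), the first two terms are at most $C\sqrt{r/n}\,\|s^0\|_\infty$ in absolute value.

For the third term, condition on row $i$ and on the multiset of entries of every row of $V^\natural$. This fixes $a^\natural$ and $s^0$. Whp all rows have norm at least $\sqrt n/2$, an event determined by the multisets. The rows $j\ne i$ are now independent uniform permutations. Each $\Gamma_{ij}^\natural$ has mean zero, and a transposition in row $j$ changes it by at most $C/n$.

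A function of a uniform permutation of $n$ objects that changes by at most $b$ under transpositions is sub-Gaussian with variance proxy $Cnb^2$ [10]. So the third term has variance proxy $C\|s^0\|^2/n$. A union bound over $i$ gives $\|E^\natural s^0\|_\infty=O_P(n^{-0.7})$. Therefore
$$\|h\|_\infty\le\|E^\natural s^0\|_\infty+\|E^\natural\|_2\|s-s^0\|+C\delta=O_P(n^{-0.58}).$$

Whp the supports of $s$ and $s^0$ share at least $r/2$ indices. One of these satisfies $|s_i-s_i^0|\le\sqrt{2/r}\,\|s-s^0\|$, so (11) gives $|t-t^0|=O_P(n^{-0.58})$. At a minimizer of $G$, the optimality conditions in $s$ read
$$\theta s_i=\big(f_i-(t-t^0)a_i^\natural-h_i\big)_+\quad\text{for every } i.$$
By (5), uniformly in $i$,
$$s_i=0\iff z_i\ge\hat\tau+O_P(n^{-0.08}). \tag{13}$$

Next we locate $\hat\tau$. Lemma 1(c) gives $r^{-1}\sum_iz_i=O_P(n^{-0.2})$. Together with (6) and Lemma 1(a), this yields
$$\hat\tau=x-\frac1r\sum_i(z_i-\hat\tau)_++O_P(n^{-0.2}). \tag{14}$$
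A shift of $x$ by $O(n^{-c})$ multiplies $\Phi(-x)$ by $1+o(1)$. If $\Lambda=\infty$, then (13), the bound $\hat\tau\le x+O_P(n^{-0.2})$ and Lemma 1(c) give a zero row whp.

If $\Lambda<\infty$, then $x\ge c\sqrt{\log n}$. Whp the average in (14) is at most $r^{-1}\sum_i(z_i-x/2)_+$, which has expectation $O(n^{-c})$. Thus $\hat\tau=x+O_P(n^{-c})$. For every fixed $c'>0$, whp no score lies within $n^{-c'}$ of $x$. Hence whp the zero rows are exactly those with $z_i>x$. Their number is binomial with mean tending to $\Lambda$, which gives the Poisson limit.

The last assertion follows by comparing $x^2$ with $2\log r$. ∎

For large ranks, the collapse extends to balanced limits in a much larger sublevel set.

**Theorem 3.** If $r/\sqrt n\to\infty$ and $\Delta=o(\sigma^2r/n)$, then $\max_{V\in\mathcal V(\Delta)}N(V)=o_P(r)$.

*Proof.* Lemma 3 gives $\|s^0\|^2=O_P(n^{-1/2})=o_P(r/n)$, so $\delta^2=o_P(r/n)$ by (8). Fix $\zeta>0$, and suppose that a triple satisfying (3) has $|S|\ge\zeta r$.

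Both $\|h\|$ and $\|a^\natural-\mu\mathbf 1\|$ are $O_P(\sqrt{r/n})$. By (11), the restriction of $s$ to $S$ is within $o_P(1)$ of a constant vector. Its projection on the constant vectors has norm $\mathbf 1^Ts/\sqrt{|S|}=o(1)$. Hence $\|s\|=o_P(1)$, and (12) improves to $\|h\|^2=o_P(r/n)$.

At least half of the indices in $S$ have $s_i\le C/(\zeta r)=o(n^{-1/2})$. So for any fixed $\zeta'>0$, (11) shows that whp at least $\zeta r/3$ indices satisfy
$$|1-ta_i^\natural|\le\zeta'/\sqrt n .$$
This forces $t\ge1/2$, and the corresponding scores lie in an interval of length $4\zeta'/\varsigma$. But the empirical distribution function of the scores converges uniformly to $\Phi$ in probability. For $\zeta'$ small enough, whp no such interval contains $\zeta r/3$ scores. ∎

## IV. Coordinate projected gradient descent

Fix $\beta>1/2$ and $\eta>0$. Starting from a feasible pair, CPGD applied to (1) is the iteration
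$$W_{k+1}=\Big(W_k-\frac{\nabla_WF(W_k,V_k)}{H_{W,k}}\Big)_+,\qquad V_{k+1}=\Big(V_k-\frac{\nabla_VF(W_{k+1},V_k)}{H_{V,k}}\Big)_+,$$
where
$$H_{W,k}=\max\{\beta\|V_kV_k^T\|,\eta\},$$
$$H_{V,k}=\max\{\beta\|W_{k+1}^TW_{k+1}\|,\eta\}+12\lambda\big(\|V_k\|^2+\alpha_k^2\big).$$
The number $\alpha_k\ge0$ solves the cubic equation $H_{V,k}\alpha_k=\|\nabla_VF(W_{k+1},V_k)\|$. The experiments in [1] use $\beta=0.51$. The floor $\eta$ provides the uniform descent margin required by the analysis in [1].

The following lemma is deterministic and does not assume bounded iterates.

**Lemma 5.** For every $X$, every $\lambda>0$ and every feasible starting point, the values $F(W_k,V_k)$ are nonincreasing, the sequence $(V_k)$ is bounded, and all its limit points are balanced.

**Theorem 4.** Let Assumption 1 hold, and let $(W_k,V_k)$ be generated by CPGD.

(i) If $F(W_0,V_0)\le F^*+o(\lambda/M)$, then every limit point of $(V_k)$ has $(1+o_P(1))M$ nonzero rows.

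(ii) If $r/\sqrt n\to\infty$ and $F(W_0,V_0)\le F^*+o(\sigma^2r/n)$, then every limit point of $(V_k)$ has $o_P(r)$ nonzero rows.

In both cases, let $\bar N$ be the largest number of nonzero rows of a limit point. Whp the $r-\bar N$ largest column norms of $W_k$ tend to infinity as $k\to\infty$.

*Proof.* By Lemma 5, the limit points belong to $\mathcal V(F(W_0,V_0)-F^*)$. Theorems 1 and 3 give (i) and (ii).

If the last claim failed, some $\bar N+1$ fixed columns of $W_k$ would be bounded along a subsequence. Pass to a further subsequence on which the associated triples converge. By Lemma 4, each $y_j=\|v_j\|w_j$ has a nonzero limit. The limit of $V_k$ then has at least $\bar N+1$ nonzero rows, a contradiction. ∎

Statement (ii) does not require a start that is already close to collapse. Suppose that $\lambda=o(\sigma^2/(rn))$. Since $F^*\ge0$ and $\|I-V_0V_0^T\|^2\le r^2$ for unit rows, (ii) covers every start with unit rows and $\|X-W_0V_0\|^2=o(\sigma^2r/n)$. This includes the planted pair $(W^\natural,U^\natural)$.

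## V. CONCLUSIONS

On planted random data with $\lambda=o(\sigma^2)$, minimizing (1) recovers the directions of all $r$ components. However, the limiting factor $V$ has rank $(1+o_P(1))M$, which grows only like $\sqrt{n\log(r^2/n)}$ once $r\gg\sqrt n$. The remaining components are represented by diverging columns of $W$. In this regime the usual hypotheses of solvability and bounded iterates fail with high probability, the second for the starting points of Theorem 4. Our results do not cover $\lambda$ comparable to $\sigma^2$, $r$ proportional to $n$, or arbitrary starting points.

## APPENDIX

*Proof of Lemma 1.* (a) Write $V^\natural=\sqrt\mu\,\mathbf 1\mathbf 1^T+B$. The entries of $B$ are independent, bounded and centered, with variance $1-\mu$. By the sample covariance bound [11, Theorem 4.6.1],
$$\|BB^T/n-(1-\mu)I\|_2\le C\sqrt{r/n}$$
with probability at least $1-2\exp(-r)$. Chebyshev's inequality gives $\|B\mathbf e\|^2\le2r$ whp. Hence $\|v_i^\natural\|^2/n=1+O(\sqrt{r/n})$ for all $i$. Since
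$$V^\natural(I-\mathbf e\mathbf e^T)V^{\natural T}=BB^T-(B\mathbf e)(B\mathbf e)^T,$$
normalizing the rows gives the bound on $\Gamma^\natural$. The other two claims follow from $a_i^\natural=1-\Gamma_{ii}^\natural$ and $U^\natural U^{\natural T}\succeq\Gamma^\natural$.

(b) We use the small-ball method [12]. Let $\chi$ be a column of $V^\natural$. Write $y=V^{\natural T}b$, normalized so that
$$\mathbb E(b^T\chi)^2=\mu(\mathbf 1^Tb)^2+(1-\mu)\|b\|^2=1 .$$
On the event in (a), $\|y\|^2\le Cn$. Moreover $\mathbb E(b^T\chi)^4\le C$, so the Paley–Zygmund inequality gives $\mathbb P(|b^T\chi|\ge1/2)\ge c$. If $b_i=0$, independence also gives $\mathbb P(|b^T\chi|\ge1/2,\ \chi_i=0)\ge c$.

As $b$ varies, each of these $r+1$ families of events has VC dimension at most $d=O(r)$. By the Vapnik–Chervonenkis inequality [13, Chapters 12–13], the probability that some empirical frequency in such a family deviates from its mean by more than $\zeta$ is at most $8(3n/d)^d\exp(-n\zeta^2/32)$. For fixed $\zeta$ this is exponentially small in $n$, because $r=o(n)$. Thus whp every one of these events occurs for at least $cn$ columns, which proves (b).

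(c) The number $a_1^\natural$ is the squared sample mean of $\xi$ divided by the sample mean of $\xi^2$. By Hoeffding's inequality, both means are within $n^{-0.4}$ of their expectations, outside an event of probability $O(\exp(-cn^{0.2}))$. Off this event, Taylor's formula shows that $z_1$ differs by $O(n^{-0.3})$ from the standardized sum of $n$ independent copies of $2\sqrt\mu\,\xi-\mu\xi^2$. Always $|z_1|\le C\sqrt n$. The two moment bounds follow.

By Cramér's theorem [14, Chapter VIII], both tails of a standardized sum of bounded i.i.d. variables equal $(1+o(1))\Phi(-x)$, uniformly for $0\le x\le L\sqrt{\log n}$. A shift by $O(n^{-0.3})$ preserves this estimate. Negative $x$ are covered by the central limit theorem. ∎

*Proof of Lemma 2.* Restrict the $j$th column of $W^\natural$ to the rows supported on $\{j\}$, and divide it by its squared norm. Let $P$ have these vectors as its rows. Their supports are disjoint, so $P\ge0$, $PW^\natural=I$ and $\|P\|_2\le1/\sigma$. The $r\times r$ matrix $A=PY\ge0$ therefore satisfies
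$$AU=U^\natural+R,\qquad\|R\|^2\le\nu. \tag{15}$$
We work on the events of Lemma 1(a) and (b).

(a) Let $\Pi$ and $\Pi^\natural$ be the orthogonal projectors onto the row spaces of $U$ and $U^\natural$. By (15), $U^\natural(I-\Pi)=-R(I-\Pi)$. Since $U^\natural U^{\natural T}\succeq cI$, we get $\|\Pi^\natural(I-\Pi)\|^2\le C\nu$. The matrix $Q=\Pi(I-\Pi^\natural)\Pi$ satisfies $0\preceq Q\preceq I$, so
$$\|Q\|^2\le\operatorname{tr}Q\le r-\operatorname{tr}(\Pi\Pi^\natural)=\|\Pi^\natural(I-\Pi)\|^2\le C\nu .$$
Let $u$ be a row of $U$, and put $\rho=\|(I-\Pi^\natural)u\|=(u^TQu)^{1/2}$. Since $u\ge0$, Lemma 1(b) applied to $\Pi^\natural u$ gives
$$\langle u,\mathbf e\rangle=\|u\|_1/\sqrt n\ge c(1-\rho)-\rho .$$
Hence $u^T(\mathbf e\mathbf e^T+Q)u\ge c'$ for a constant $c'>0$.

Put $\Sigma=\sum_js(U)_j\,u_ju_j^T$. By (4), $\operatorname{tr}\Sigma=\|\Sigma\|^2=T(U)$. Therefore
$$c'\,T(U)\le\langle\Sigma,\mathbf e\mathbf e^T+Q\rangle\le\sqrt{T(U)}\,\big(1+C\sqrt\nu\big),$$
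which proves (a).

(b) This is a quantitative form of the uniqueness argument based on zero patterns; see [15]. For small $\nu$, the least singular value of $U^\natural+R$ is at least $c$. So $A$ is invertible, and $Y,U$ have rank $r$. Each row of $U$ has the form $(U^\natural+R)^Tb$ with $\|b\|\le C$.

Fix $i$, and let $R_i$ be the $i$th row of $R$. Taking the norm of row $i$ of (15) gives $\sum_jA_{ij}\ge1/2$. Summing the same row over $J_i$ gives
$$\sum_jA_{ij}\sum_{l\in J_i}U_{jl}\le\sqrt n\,\|R_i\|.$$
Hence some $j=\pi(i)$ satisfies $\sum_{l\in J_i}U_{jl}\le2\sqrt n\|R_i\|$.

Write $u_j=(U^\natural+R)^Tb$, and let $b'$ be $b$ with its $i$th entry set to zero. Then
$$u_j=b_iu_i^\natural+y+p,\qquad y=U^{\natural T}b',\qquad p=b_iR_i+R^Tb'.$$
Since $\|b'\|\le C\|y\|$, we have $\|p\|\le C\|R_i\|+C\sqrt\nu\,\|y\|$. On $J_i$ we have $y=u_j-p$, so Lemma 1(b) gives $c\|y\|\le2\|R_i\|+\|p\|$. For small $\nu$, these two inequalities yield $\|y\|+\|p\|\le C\|R_i\|$.

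Both $u_j$ and $u_i^\natural$ are nonnegative unit vectors, so $\|u_{\pi(i)}-u_i^\natural\|\le C\|R_i\|$. Distinct rows of $U^\natural$ are at distance at least $c$, so $\pi$ is a permutation for small $\nu$. Summing the squares over $i$ proves (b). ∎

*Proof of Lemma 3.* The function $\Psi$ is convex. It is also log-concave, being the integral of the log-concave function $\Phi$. Hence $\ell(x)=\Psi(x)/\Phi(x)$ is nondecreasing. Put $\ell=\ell(\tau)=\kappa\sqrt n/M$. If $\tau\ge0$, then $M\ge r/2$. Otherwise $M\ge\kappa\sqrt n/\ell(0)$. This proves the bound on $M$.

Convexity and log-concavity give
$$(1+b)\Psi(\tau)\le\Psi(\tau+b\ell)\le\exp(b)\Psi(\tau)\qquad(|b|<1). \tag{16}$$
Since $\ell(\cdot)$ is nondecreasing, it follows that
$$(1-b)\Phi(\tau)\le\Phi(\tau-b\ell)\le\Phi(\tau+b\ell)\le\exp(b)\Phi(\tau)\qquad(0<b<1). \tag{17}$$

Fix $|b|<1$ and put $x=\tau+b\ell$. For large $n$ we have $\Psi(x)\ge n^{-1/2}$, and $-2\sqrt{\log n}\le x\le\Psi(x)=o(\sqrt n)$. We integrate the estimate of Lemma 1(c). Values of $z_1$ below $-5\sqrt{\log n}$ are negligible, because they have probability $O(n^{-12})$ and $|z_1|\le C\sqrt n$. Using also $\int_{-\infty}^x\Psi\le\ell(x)\Psi(x)$, we obtain
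$$\mathbb E(x-z_1)_+=(1+o(1))\Psi(x),\qquad\mathbb E(x-z_1)_+^2\le3\Psi(x)^2/\Phi(x). \tag{18}$$
By (17), $r\Phi(x)\to\infty$. Chebyshev's inequality now gives
$$\sum_i(x-z_i)_+=(1+o_P(1))\,r\Psi(x),\qquad\#\{i:z_i<x\}=(1+o_P(1))\,r\Phi(x). \tag{19}$$

By (6) and Lemma 1(a), $\sum_i(\hat\tau-z_i)_+=(1+o_P(1))\,r\Psi(\tau)$. Comparing with (16) and (19) gives $\hat\tau=\tau+o_P(\ell)$. Thus $\hat\tau=o_P(\sqrt n)$ and $t^0\to1/\mu$ in probability.

Whp $\|s^0\|^2\le(C/n)\sum_i(\tau+\ell/2-z_i)_+^2$. By (16) and (18), the right side has expectation at most $C/M$.

Finally, $Mf_i=t^0\varsigma\kappa(\hat\tau-z_i)/\ell$, and $t^0\varsigma\kappa$ tends to a positive constant. So (7) follows from (17) and (19). ∎

*Proof of Lemma 4.* Put $\varepsilon=\lambda/\sigma^2$ and $\bar s=s(U)$. For every $s'\ge0$,
$$G(Y,U,\bar s)\le F^*+\Delta\le G(W^\natural,U^\natural,s')+\Delta .$$
With $\nu$ as in Lemma 2, we have $\sigma^2\nu\le2\|X-YU\|^2+2\|\Xi\|^2$. Therefore
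$$\nu\le\frac4{n^2}+\frac{4\Delta}{\sigma^2}+2\varepsilon\big(q_{U^\natural}(s')-q_U(\bar s)\big). \tag{20}$$
Take $s'=0$ and apply Lemma 2(a). Since $\varepsilon\to0$, we get $\nu=o(1)$ and $T(U)\le C$. Lemma 2(b) then gives the rank statement and, after a permutation, $\delta^2\le C\nu=o(1)$.

Let $D=\operatorname{diag}(U\mathbf e)$. Since $UU^T=(U\mathbf e)(U\mathbf e)^T+\Gamma$,
$$E=2D\Gamma D+\Gamma\circ\Gamma-\theta I .$$
We have $\|a-a^\natural\|\le2\delta$, $\|D-D^\natural\|_2\le\delta$ and $\|\Gamma-\Gamma^\natural\|_2\le C\delta$. The last bound uses $\|\Gamma^\natural\|_2\le C$. Now (9) follows from Lemma 1(a), the identity $2\mu(1-\mu)+(1-\mu)^2=\theta$ and the inequality $\|A\circ B\|_2\le\|A\|_2\|B\|_2$. In particular,
$$K(U)\succeq aa^T+\tfrac\theta2I. \tag{21}$$

Put $p=\bar s-s^0$. Adding the variational inequalities for $\bar s$ and $s^0$ gives $p^TK(U)p\le-p^T(K(U)-K^0)s^0$. Moreover,
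$$(K(U)-K^0)s^0=a\,(a-a^\natural)^Ts^0+t^0(a-a^\natural)+Es^0 .$$
Consequently
$$(a^Tp)^2+\tfrac\theta2\|p\|^2\le2\delta\|s^0\|\,|a^Tp|+\big(2t^0\delta+\|E\|_2\|s^0\|\big)\|p\| .$$
Whp $t^0\le C$ and $\|s^0\|\le C$, so
$$\|\bar s-s^0\|\le C\big(\sqrt{r/n}\,\|s^0\|+\delta\big). \tag{22}$$

Now take $s'=\bar s$ in (20). With $\delta_i=\|u_i-u_i^\natural\|$ we have $|K(U)_{ij}-K(U^\natural)_{ij}|\le2(\delta_i+\delta_j)$. Thus
$$q_{U^\natural}(\bar s)-q_U(\bar s)\le4\,T(U)\,\|\bar s\|\,\delta\le C(\|s^0\|+\delta)\delta .$$
Hence $\delta^2\le C\big(n^{-2}+\Delta/\sigma^2+\varepsilon\|s^0\|\delta+\varepsilon\delta^2\big)$, which gives (8).

Finally, $G(Y,U,\bar s)\ge F^*$. The optimality of $\bar s$ and (21) give
$$\Delta\ge\tfrac\lambda2\big(q_U(s)-q_U(\bar s)\big)\ge\tfrac{\lambda\theta}4\|s-\bar s\|^2 .$$
Together with (22), this proves (10). ∎

*Proof of Lemma 5.* Here the constants may depend on the instance, on $\beta$ and $\eta$, and on the starting point. Put $P_k=W_{k+1}-W_k$, $Q_k=V_{k+1}-V_k$ and $\omega_k=1+\|W_k\|$.

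We start with the descent estimate of [1], keeping the stepsizes in it. The Hessian of $F$ in $W$ is bounded by $\|V_kV_k^T\|\le H_{W,k}/\beta$. The Hessian of the penalty at $V$ is bounded above by $6\lambda\|V\|^2$, and $\|Q_k\|\le\alpha_k$. So along the step in $V$, the Hessian of $F$ in $V$ is bounded above by
$$\|W_{k+1}^TW_{k+1}\|+12\lambda\big(\|V_k\|^2+\alpha_k^2\big)\le\max\{1,1/\beta\}\,H_{V,k}.$$
Since $\beta>1/2$, the two projected steps decrease $F$ by at least $cH_{W,k}\|P_k\|^2$ and $cH_{V,k}\|Q_k\|^2$, respectively.

Hence $V_k$ and the residuals $W_kV_k-X$ and $W_{k+1}V_k-X$ are bounded. Also $12\lambda\alpha_k^3\le\|\nabla_VF(W_{k+1},V_k)\|\le C\omega_{k+1}$. It follows that
$$c\le H_{W,k}\le C,\qquad c\,\omega_{k+1}^2\le H_{V,k}\le C\omega_{k+1}^2 .$$
Put $d_k^2=\|P_k\|^2+\omega_{k+1}^2\|Q_k\|^2$. Then $\sum_kd_k^2<\infty$, and the Cauchy–Schwarz inequality gives $\omega_k^2\le C(k+1)$.

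On the positive entries of $W_{k+1}$, the gradient used in the step equals $-H_{W,k}P_k$. On the positive entries of $V_{k+1}$, it equals $-H_{V,k}Q_k$. Evaluating these gradients at $(W_{k+1},V_{k+1})$ instead changes them by at most $Cd_k$ and $C\omega_{k+1}d_k$, respectively. Direct differentiation gives the identity
$$2\lambda g_j(V)=\langle\nabla_{v_j}F,v_j\rangle-\langle\nabla_{w_j}F,w_j\rangle ,$$
in which only positive entries contribute. Therefore
$$\|g(V_{k+1})\|\le C\omega_{k+1}d_k. \tag{23}$$
The map $g$ is Lipschitz on bounded sets, so
$$\big|\,\|g(V_{k+1})\|^2-\|g(V_k)\|^2\big|\le C\big(\|g(V_{k+1})\|\,\|Q_k\|+\|Q_k\|^2\big)\le Cd_k^2 .$$
Thus $\|g(V_k)\|$ converges. If its limit were positive, (23) would give $d_k^2\ge c/(k+1)$ for large $k$, contradicting summability. Hence $g(V_k)\to0$. ∎
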